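# Exact Ruin Asymptotics under Optimal Dynamic Reinsurance When Heavy-Tailed Lines Cannot Be Ceded at a Profit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer runs several independent Cramér–Lundberg lines. To minimize its probability of ruin, it continuously adjusts a proportional, excess-of-loss (XL) or limited XL contract on each line, priced by the expected value principle. We treat the case in which some proportionally reinsured lines are heavy-tailed and ceding them completely leaves no expected profit. We assume hazard-rate conditions on these lines, which admit finite-mean Pareto, lognormal and heavy-tailed Weibull claims, and moment conditions on the others. We prove that a single first-order ordinary differential equation determines the minimal ruin probability at large capital up to a factor $1+o(1)$.

Suppose that the heavy lines form one lognormal-like or Weibull-like scale family with regularly varying hazard rate, and exclude borderline parameter values. Then the best constant contract is asymptotically as good as the best dynamic strategy if and only if the hazard rate is $o(y^{-1/2})$. If instead complete cession exactly breaks even and the heavy lines are Pareto with index $\alpha$, the decay exponent is $2(\alpha-1)$ rather than $\alpha-1$.

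**Keywords:** Cramér–Lundberg process; Optimal reinsurance; Hamilton–Jacobi–Bellman equation; Subexponential claims; Heavy traffic.

## 1 Introduction

Reinsurance exchanges expected profit for protection against large claims. Schmidli (2001) studied how to make this exchange dynamically, with proportional contracts, so as to minimize the probability of ruin. Hipp and Vogt (2003) treated XL contracts, and Hipp and Taksar (2010) limited XL contracts. General accounts are given by Schmidli (2008) and Azcue and Muler (2014). Masoumifard and Zokaei (2020) gave each of several lines its own contract and characterized the optimal survival function as a viscosity solution. They compared assignments of contracts to light-tailed and heavy-tailed lines numerically, and they questioned whether a contract that changes at every instant can be used in practice.

A characterization of this kind does not say how small the minimal ruin probability $\psi(x)$ is, or how much is lost by keeping the contract fixed. For heavy tails, the closest earlier work is Schmidli (2004); see also Schmidli (2008, Chapter 4). For one line with regularly varying claims, he showed that $\psi$ obeys the formula of Embrechts and Veraverbeke (1982) for the best fixed proportion. For rapidly varying tails, such as the lognormal and Weibull, the results known to us only compare $\psi$ with integrated tails at fixed proportions. We know of no asymptotic equivalent in that case, even for one line.

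The difficulty is that the optimal insurer then gives up almost all of its profit, so the control drives the surplus into heavy traffic. For uncontrolled processes, the interaction of small drift and heavy tails was studied by Olvera-Cravioto and Glynn (2011) and Denisov and Kugler (2014). Cramér-series corrections and the special role of the tail $e^{-\sqrt y}$ are familiar from that work and from Asmussen, Klüppelberg and Sigman (1999). Denisov, Gotthardt, Korshunov and Wachtel (2023) used perturbed test functions to bound ruin probabilities when a prescribed drift vanishes at infinity. We also use perturbed test functions, but our drift is determined by the unknown ruin probability.

In this paper we work in the model of Masoumifard and Zokaei, under the tail assumption (A) of Section 2. We also assume (B), that the heavy proportional lines cannot be ceded at a profit. For a single line, (B) always holds. Theorem 3.1 reduces the integro-differential equation of the problem, with relative error tending to zero, to a first-order differential equation. Theorem 3.2 gives the optimal retention of each heavy line whose local tail index has a finite or infinite limit.

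We then solve the reduced equation in several cases. For example, for one line with mean claim $\mu$, loadings $\eta<\theta$, and lognormal claims or Weibull claims of shape below $1/2$,
$$\psi(x)\sim \frac{e\,x}{(\theta-\eta)\mu}\,\bar F\Big(\frac{\theta x}{\theta-\eta}\Big).$$
Theorem 3.3 covers every Weibull shape below one, and several lines from one scale family with nondegenerate parameters. In the same setting, Theorem 3.4 decides exactly when a constant contract is asymptotically optimal.

Section 2 formulates the model, Section 3 contains the results, and Sections 4 and 5 give examples and a discussion. The lemmas are proved in the Appendix.

## 2 Model formulation

There are $n\ge1$ independent lines. Claims of line $i$ arrive at Poisson rate $\beta_i$. They are i.i.d. copies of $U_i>0$, with tail $\bar F_i$ and mean $\mu_i<\infty$. The safety loadings of the insurer and the reinsurer satisfy $0<\eta_i<\theta_i$. Each line is assigned one family of retained loss functions:

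1. proportional: $R_i(y)=by$, with $0\le b\le1$;
2. XL: $R_i(y)=\min(y,M)$, with $0\le M\le\infty$;
3. limited XL: $R_i(y)=\min(y,M)+(y-M-L)^+$, with $0\le M,L\le\infty$.

Put $\kappa_i=\theta_i\beta_i\mu_i$ and $\Delta=\sum_i(\theta_i-\eta_i)\beta_i\mu_i$, so that $0<\Delta<\sum_i\kappa_i$. For a contract $R=(R_1,\dots,R_n)$, the net premium rate and the rate of retained claims above $y$ are
$$p_R=\sum_i(1+\theta_i)\beta_i\,ER_i(U_i)-\Delta,\qquad \Pi_R(y)=\sum_i\beta_iP(R_i(U_i)>y).\tag{2.1}$$
The *margin* of $R$ is $d_R=p_R-\int_0^\infty\Pi_R$. We write $\bar p$ for the premium rate without reinsurance.

A strategy is a predictable process of contract parameters. The surplus $X_t$ starts at $x$, moves at rate $p_{R_t}$ and drops by each retained claim. Ruin occurs when it becomes negative. Let $\psi(x)$ be the infimum of the ruin probability over all strategies, and let $\delta=1-\psi$.

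The next lemma is the usual Hamilton–Jacobi–Bellman (HJB) equation, integrated by parts. We include a proof because we need it at every point.

**Lemma 2.1.** *We have $\delta(0)>0$, $\delta(\infty)=1$ and $\delta(x)=\delta(0)+\int_0^x\varphi$. Here $\varphi$ is a positive Borel function, $\varphi$ and $1/\varphi$ are locally bounded, and for every $x\ge0$*
$$\varphi(x)=\inf_{R:\,p_R>0}\frac{N_R(x)}{p_R},\qquad N_R(x)=\delta(0)\Pi_R(x)+\int_0^x\varphi(x-y)\Pi_R(y)\,dy.\tag{2.2}$$

Write $Q_i=-\log\bar F_i$. When $Q_i$ is finite and continuously differentiable for large $y$, its *local tail index* is $\alpha_i(y)=yQ_i'(y)$. The following two assumptions hold from now on.

**Assumption (A).** There is $\tau\in(0,1)$ such that each line is of one of four kinds.

- **(P)** The contract is proportional, and $1<\liminf\alpha_i\le\limsup\alpha_i<\infty$.
- **(W)** The contract is proportional, $\alpha_i(y)\to\infty$, and $\limsup\alpha_i/Q_i<\tau$.
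- **(L)** The contract is proportional, and $U_i$ has an exponential moment.
- **(X)** The contract is XL or limited XL, and $EU_i^r<\infty$ for some $r>2(1+\tau)/(1-\tau)$.

The set $H$ of *heavy lines*, those of kind (P) or (W), is nonempty.

**Assumption (B).** $\sum_{i\notin H}\kappa_i\le\Delta$.

Pareto claims with finite mean are of kind (P). Lognormal claims, and Weibull claims of shape below $\tau$, are of kind (W). If all heavy lines are Pareto or lognormal, then $\tau$ can be arbitrarily small and any $r>2$ suffices.

Assumption (B) says that no contract ceding all heavy lines has positive margin. If it fails, then ceding them and buying XL cover with high retentions gives exponential decay, by Lundberg's inequality.

Fix $\varepsilon_0\in(0,1)$ and $\tau_0<\tau$ such that, for $i\in H$ and large $y$,
$$1+2\varepsilon_0\le\alpha_i(y)\le\tau_0Q_i(y).\tag{2.3}$$
In particular $Q_i(y)=O(y^\tau)$. Below, $c$ and $C$ are positive constants that may change from line to line. Limits are taken as $x\to\infty$ unless stated otherwise.

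## 3 Main results

### 3.1 The reduced equation

Let $b\in[0,1]^H$, with the conventions $b_i=1$ for $i\notin H$ and $\bar F_i(y/0)=0$. For $h\ge0$ define
$$k_i(b_i,h)=\beta_i\int_0^\infty(1+\theta_i-e^{hy})^+\,\bar F_i(y/b_i)\,dy,\qquad D(b,h)=\sum_{i=1}^nk_i(b_i,h)-\Delta.\tag{3.1}$$
Then $d(b)=D(b,0)=\sum_i\kappa_ib_i-\Delta$ is a margin. The difference
$$S(b,h)=d(b)-D(b,h)=\sum_i\beta_i\int_0^\infty\min(e^{hy}-1,\theta_i)\,\bar F_i(y/b_i)\,dy$$
is a charge for the fluctuation of ordinary claims. Put
$$P_b(x)=\sum_{i\in H}\beta_i\bar F_i(x/b_i),\qquad \Lambda(x,u,h)=\max_{b}\{D(b,h)-e^uP_b(x)\}.\tag{3.2}$$
This maximization splits into one scalar problem for each heavy line. The *reduced equation* is
$$\Lambda\big(x,u(x),u'(x)\big)=0.\tag{3.3}$$
A *solution* is a $C^1$ function on a half-line that satisfies (3.3) and has $u'>0$. For a solution we write $h=u'$ and $f=e^{-u}$. An omitted argument is always $x$.

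For a maximizer $b$ in (3.2), with $x$ large, set
$$\pi_i=\beta_ie^u\bar F_i(x/b_i),\qquad \pi=\sum_{i\in H}\pi_i,\qquad A=\sum_{i\in H}\alpha_i(x/b_i)\pi_i .$$
The derivative $\partial_bk_i(b_i,h)=\beta_iE[U_i(1+\theta_i-e^{hb_iU_i})^+]$ lies in $[0,\kappa_i]$ and tends to $\kappa_i$ as $hb_i\to0$. Also $\bar F_i(x/b_i)=o(b_i)$ as $b_i\to0$. Hence every maximizer has positive components, and for $i\in H$
$$\alpha_i(x/b_i)\pi_i\le b_i\,\partial_bk_i(b_i,h),\quad\text{with equality if } b_i<1.\tag{3.4}$$

Three lemmas precede the main theorem.

**Lemma 3.1.** *Equation (3.3) has a solution. For every solution, $h$ is locally Lipschitz for large $x$. For almost every large $x$ and every maximizer $b$,*
$$s\,h'=A/x-h\pi,\qquad\text{where } s=\partial_hS(b,h).\tag{3.5}$$
*There is $\rho\in(\tau,1)$ such that, for large $x$,*
$$1+2\varepsilon_0\le xh\le\rho u,\qquad u\le Cx^{2\tau/(1+\tau)}.\tag{3.6}$$
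*If the inequality in (B) is strict, then $u\le Cx^\tau$.*

Fix a solution. By (2.3) and (3.6), for $t\le1$ and $tx$ large,
$$f(x)\le x^{-1-\varepsilon_0},\qquad u(tx)\ge t^\rho u(x),\qquad Q_i(tx)\ge t^\rho Q_i(x)\quad(i\in H).\tag{3.7}$$
We cut the claims at the level $\ell=x/(u\log u)$, which satisfies $x^c\le\ell=o(x)$. Uniformly in $z\in[x-\ell,x]$,
$$f(z)\sim f(x),\qquad \ell h(z)\to0,\qquad \int_\ell^\infty\bar F_i=o\Big(\frac1{xu}\Big)\quad(i\notin H).\tag{3.8}$$
The last relation holds because the integral is $O(\ell^{1-r})$ and $2\tau r/(1+\tau)<r-2$.

Call the portfolio *generic* if $d(b)\ne0$ for every $b\in\{0,1\}^H$.

**Lemma 3.2.** *For each $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ such that, for large $x$,*
$$\Lambda\big(x,u-\varepsilon,(1+\gamma/u)h\big)\ge\frac\gamma{xu},\qquad \Lambda\big(x,u+\varepsilon,(1-\gamma/u)h\big)\le-\frac\gamma{xu}.$$
*For a generic portfolio, also $\Lambda(x,u+\varepsilon,h)\le-\gamma/u$.*

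**Lemma 3.3.** *Let $i\in H$ and $K\ge1$. Uniformly over $b\in(0,1]$ with $\bar F_i(x/b)\le Kf(x)$, each of*
$$\bar F_i\Big(\frac{x-\ell}b\Big)-\bar F_i\Big(\frac xb\Big),\qquad f(x)\int_\ell^\infty\bar F_i\Big(\frac yb\Big)dy,\qquad u(x)\int_\ell^{x-\ell}f(x-y)\bar F_i\Big(\frac yb\Big)dy$$
*is $o\big(\bar F_i(x/b)+bx^{-2}f(x)\big)$.*

**Theorem 3.1.** *Under (A) and (B), every solution $u$ of (3.3) satisfies*
$$\varphi(x)\sim e^{-u(x)},\qquad \psi(x)\sim\int_x^\infty e^{-u(y)}\,dy .$$

**Proof.** It suffices to prove the first relation. Fix $\varepsilon\in(0,1)$ and take $\gamma$ from Lemma 3.2. Choose $x_0$ such that $u\ge1$ on $[x_0,\infty)$.

*Upper bound.* Let $w=\max(e^{2\varepsilon},C_0u^{-\gamma/2})$ and $\tilde f=wf$. We claim that there are $x_1$ and $c$, independent of $C_0$, such that for $x\ge x_1$ and $K\ge1$,
$$\varphi\le K\tilde f\ \text{ on }[x_0,x]\quad\Longrightarrow\quad\varphi(x)\le\Big(1-\frac c{xu}\Big)K\tilde f(x).\tag{3.9}$$

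Let $z$ maximize $h$ on $[x-\ell,x]$, and put $\tilde h=(1+\gamma/u(z))h(z)$. On that interval $-\tilde f'/\tilde f\le\tilde h$. Hence $\tilde f(x-y)\le e^{\tilde hy}\tilde f(x)$ for $0\le y\le\ell$. Apply Lemma 3.2 at $z$, and use $P_b(z)\ge P_b(x)$ and (3.8). This gives a vector $b$ with
$$D(b,\tilde h)\ge(e^{-\varepsilon}-o(1))\frac{P_b(x)}{f(x)}+\frac\gamma{xu}.\tag{3.10}$$
In particular $P_b(x)\le Cf(x)$, so Lemma 3.3 applies.

Let $R$ use the proportions $b$ on $H$, unlimited XL cover with retention $\ell$ on the lines (X), and no reinsurance on the lines (L). Since $\tilde h\ell\to0$, the positive parts in (3.1) are inactive on $[0,\ell]$. By (3.8),
$$p_R-\int_0^\ell e^{\tilde hy}\Pi_R(y)\,dy\ge D(b,\tilde h)-o\Big(\frac1{xu}\Big)>0.\tag{3.11}$$

We split $N_R(x)$ into three parts.

- The range $y\le\ell$ contributes at most $K\tilde f(x)\int_0^\ell e^{\tilde hy}\Pi_R(y)\,dy$.
- For $\ell<y<x-\ell$ we have $\varphi(x-y)\le Kw(x)u(x)f(x-y)$. By Lemma 3.3, the heavy lines contribute $Kw(x)\,o(P_b(x)+x^{-2}f(x))$. The lines (X) contribute nothing. The lines (L) contribute $Kw(x)\,o(x^{-2}f(x))$, because $f(x-y)\le e^{uy/x}f(x)$ and $u/x\to0$.
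- The range $y\ge x-\ell$ and the term $\delta(0)\Pi_R(x)$ together contribute at most $\Pi_R(x-\ell)=(1+o(1))P_b(x)+o(x^{-2}f(x))$.

Since $Kw\ge e^{2\varepsilon}$ and $u\le x$, relations (3.10) and (3.11) give
$$\frac{N_R(x)}{K\tilde f(x)}\le\int_0^\ell e^{\tilde hy}\Pi_R(y)\,dy+(e^{-2\varepsilon}+o(1))\frac{P_b(x)}{f(x)}+o(x^{-2})\le p_R-\frac\gamma{2xu}.$$
No error term depends on $C_0$ or $K$. By (2.2), this proves (3.9).

Now choose $C_0$ such that $\varphi\le\tilde f$ on $[x_0,x_1]$. For $x_2>x_1$, the number $K=\sup_{[x_0,x_2]}\varphi/\tilde f$ is finite. If $K>1$, then (3.9) bounds this supremum by a number smaller than $K$, which is impossible. So $\varphi\le\tilde f$ on $[x_0,\infty)$. Since $u\to\infty$, we obtain $\limsup\varphi/f\le e^{2\varepsilon}$.

*Lower bound.* Now let $w=\min(e^{-2\varepsilon},c_0u^{\gamma/2})$ and $\tilde f=wf$. Suppose that $\varphi\ge K\tilde f$ on $[x_0,x]$, with $0<K\le1$. Let $z$ minimize $h$ on $[x-\ell,x]$, and put $\tilde h=(1-\gamma/u(z))h(z)$. Then $\tilde f(x-y)\ge e^{\tilde hy}\tilde f(x)$ for $0\le y\le\ell$.

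Take any contract $R$, and let $b$ be its proportions on $H$. Dropping the middle range from $N_R(x)$ gives
$$\frac{N_R(x)}{K\tilde f(x)}-p_R\ge e^{2\varepsilon}\delta(\ell)\frac{P_b(x)}{f(x)}-\Big(p_R-\int_0^\ell e^{\tilde hy}\Pi_R(y)\,dy\Big).\tag{3.12}$$
Here $\delta(\ell)\to1$. If $P_b(x)\ge(\bar p+1)f(x)$, the right side is at least $1$ for large $x$.

Otherwise Lemma 3.3 applies. On every line $P(R_i(U_i)>y)\le\bar F_i(y/b_i)$. So the bracket in (3.12) is at most
$$D(b,\tilde h)+C\sum_i\int_\ell^\infty\bar F_i(y/b_i)\,dy=D(b,\tilde h)+o\Big(\frac{P_b(x)}{f(x)}+\frac1{xu}\Big).$$
Lemma 3.2 at $z$, followed by Lemma 3.3, gives
$$D(b,\tilde h)\le e^\varepsilon\frac{P_b(x-\ell)}{f(x)}-\frac\gamma{xu}\le(e^\varepsilon+o(1))\frac{P_b(x)}{f(x)}-\frac{\gamma-o(1)}{xu}.$$
Thus the right side of (3.12) is at least $\gamma/(2xu)$ for every $R$, once $x$ exceeds some $x_1$ independent of $c_0$ and $K$. By (2.2), $\varphi(x)\ge(1+c/(xu))K\tilde f(x)$.

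Choose $c_0$ such that $\varphi\ge\tilde f$ on $[x_0,x_1]$. The earlier argument, applied to $K=\inf_{[x_0,x_2]}\varphi/\tilde f>0$, shows that $\varphi\ge\tilde f$ on $[x_0,\infty)$. Hence $\liminf\varphi/f\ge e^{-2\varepsilon}$. Finally let $\varepsilon\to0$. $\square$

### 3.2 Optimal retentions

The HJB expression $p_R\varphi(x)-N_R(x)$ is maximized line by line. For $i\in H$, let $b_i^*(x)$ be any maximizer over $[0,1]$ of its $i$-th term,
$$J_i(b)=\beta_i\Big[(1+\theta_i)\mu_ib\,\varphi(x)-\delta(0)\bar F_i(x/b)-\int_0^x\varphi(x-y)\bar F_i(y/b)\,dy\Big].$$
By (2.3), $y\bar F_i(y)$ eventually decreases strictly to zero. So we can define $Y_i=Y_i(x)\to\infty$ by
$$Y_i\bar F_i(Y_i)=\theta_i\mu_i\,xf(x).$$

**Theorem 3.2.** *Assume (A) and (B). Let $i\in H$ and suppose that $\alpha_i(y)\to\alpha\in(1,\infty]$. Put $t_\alpha=\alpha^{-1/(\alpha-1)}$ and $t_\infty=1$. Then*
$$b_i^*(x)\sim\min\{1,\ t_\alpha\,x/Y_i(x)\}.$$

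**Proof.** If $\bar F_i(x/b)>2(1+\theta_i)\mu_if(x)$, then $J_i(b)<0=J_i(0)$ for large $x$. For the remaining $b$, split the integral at $\ell$ and $x-\ell$, and use Theorem 3.1, (3.8) and Lemma 3.3. Uniformly in these $b$,
$$J_i(b)/f(x)=(1+o(1))\kappa_ib-(1+o(1))\beta_i\bar F_i(x/b)/f(x).$$
With $b=tx/Y_i$, where $0\le t\le Y_i/x$, the right side becomes
$$\frac{\kappa_ix}{Y_i}\Big[(1+o(1))\,t-(1+o(1))\frac{\bar F_i(Y_i/t)}{\bar F_i(Y_i)}\Big].\tag{3.13}$$
The ratio of tails is at most $t^{1+2\varepsilon_0}$ for $t\le1$ and at least $t^{1+2\varepsilon_0}$ for $t\ge1$. It tends to $t^\alpha$. When $\alpha=\infty$, this means $0$ for $t<1$ and $\infty$ for $t>1$.

Pass to a subsequence on which $Y_i/x\to L\in[0,\infty]$. If $L=0$, the second term in (3.13) is negligible, so $b_i^*\to1$. If $L>0$, the maximizing $t$ tends to $\min(L,t_\alpha)$. $\square$

A claim above $x/b_i^*$ ruins the company at once, so the theorem prescribes this critical claim size on each line. For kind (W), removing the factor $\theta_i\mu_i$ changes $Y_i$ only by a factor $1+o(1)$. To first order, all partially ceded lines of that kind therefore read their critical claim size from one common level of $y\bar F_i(y)$, whatever their loadings and claim frequencies.

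### 3.3 Explicit asymptotics

**Corollary 3.1.** *Assume (A) with $\tau<1/2$, and (B). For a generic portfolio,*
$$\varphi(x)\sim g(x):=\inf_{b:\,d(b)>0}\frac{P_b(x)}{d(b)},\qquad \psi(x)\sim\int_x^\infty g(y)\,dy .$$

**Proof.** At a maximizer, $0<P_b(x)/f=D(b,h)\le d(b)$. So $f\ge g$.

Suppose that $f>e^\varepsilon g$ at arbitrarily large $x$. Then some $b$ has $d(b)\ge e^{u+\varepsilon}P_b(x)$. Thus $P_b(x)\le Cf$, and Lemma 3.2 gives $S(b,h)\ge\gamma/u$.

Genericity makes (B) strict, so $u\le Cx^\tau$. A line with finite variance therefore contributes $O(h)=O(u/x)=o(1/u)$ to $S$. A line of kind (P) has a moment of order $1+\varepsilon_0$, so it contributes $O((hb_i)^{\varepsilon_0})$. Its tail is bounded below by a power, so $\bar F_i(x/b_i)\le Cf$ gives $b_i/x\le Ce^{-cu}$. Hence $hb_i\le Cue^{-cu}$. Altogether $S(b,h)=o(1/u)$, a contradiction. $\square$

For lighter tails the term $S$ matters. We compute its effect under the following condition.

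**Assumption (C).**

- The heavy lines are of kind (W), with $\bar F_i(y)=\bar F(y/\xi_i)$ for one tail $\bar F=e^{-Q}$ and scales $\xi_i>0$.
- The function $\alpha(y)=yQ'(y)$ is regularly varying with index $\nu\in[0,\tau)$.
- The inequality in (B) is strict.
- With $b_i(B)=\min(1,B/\xi_i)$ for $i\in H$, the unique root $B_0>0$ of $d(b(B))=0$ differs from every $\xi_i$.

For a single line the last two requirements always hold. Put $b^0=b(B_0)$ and $I=\{i\in H:\xi_i>B_0\}$, which is nonempty. Define $a=a(x)=\alpha(x/B_0)$ and
$$\kappa_0=\sum_{i\in I}\kappa_ib_i^0,\qquad \sigma^2=\sum_{i=1}^n\beta_i(b_i^0)^2EU_i^2,\qquad \Gamma=e\prod_{i\in I}(\theta_i\mu_ib_i^0)^{-\kappa_ib_i^0/\kappa_0}.$$

For Weibull tails with $\nu\ge1/2$ we need some coefficients. Let $N=\lfloor\nu/(1-\nu)\rfloor$. Let $\mathcal B(h)$ be the analytic solution, with $\mathcal B(0)=B_0$, of
$$\kappa_0\Big(\frac B{B_0}-1\Big)=\sum_{k=1}^N\frac{h^k}{(k+1)!}\sum_{i=1}^n\beta_ib_i(B)^{k+1}EU_i^{k+1}.\tag{3.14}$$
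Put $\Phi=\mathcal B^{-\nu}$. Determine $c_0,\dots,c_N$ successively from
$$\sum_{k=0}^Nc_kz^k=\Phi\Big(\sum_{k=0}^N\big(\nu-k(1-\nu)\big)c_kz^{k+1}\Big)+O(z^{N+1}),\qquad z\to0.\tag{3.15}$$
Thus $c_0=B_0^{-\nu}$ and $c_1=-\nu^2\sigma^2B_0^{-2\nu}/(2\kappa_0)$.

**Theorem 3.3.** *Under (A), (B) and (C),*
$$\psi(x)=\Gamma\,x\,\bar F(x/B_0)\exp\Big\{\Big(\frac{\sigma^2}{2\kappa_0}+o(1)\Big)\frac{a(x)^2}x+o(1)\Big\}.\tag{3.16}$$
*This is an asymptotic equivalent whenever $a^2/x$ is bounded. If $Q(y)=y^\nu$ with $1/2\le\nu<1$, then*
$$\psi(x)\sim\Gamma\,x\exp\Big\{-\sum_{k=0}^Nc_k\,x^{\nu-k(1-\nu)}\Big\}.\tag{3.17}$$

**Proof.** We use standard facts on regular variation (Bingham, Goldie and Teugels, 1987). In particular, we may replace $a$ by an equivalent $C^1$ function with $xa'/a\to\nu$.

*Step 1: the maximizers.* Let $b$ be a maximizer at $(x,u,h)$, and put $y_i=x/(\xi_ib_i)$. By (3.4), $\pi\to0$. Hence $d(b)=\pi+S(b,h)\to0$.

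Let $\omega(y)=y\alpha(y)\bar F(y)$. By (3.4), $\omega(y_j)\le Cxf$ for all $j\in H$, and $\omega(y_i)\ge cxf$ if $b_i<1$. For each $\varepsilon>0$, $\omega(y')/\omega(y)\to0$ as $y\to\infty$, uniformly in $y'\ge(1+\varepsilon)y$. So every $i$ with $b_i<1$ has $\xi_ib_i\sim\max_j\xi_jb_j$.

Together with $d(b)\to0$, this gives $b\to b^0$. For $i\in H\setminus I$ it follows that eventually $b_i=1$, and that $\omega(y_i)=o(xf)$, so $a\pi_i\to0$. For $i\in I$, (3.4) gives $a\pi_i\to\kappa_ib_i^0$. Consequently
$$A\to\kappa_0,\qquad a\pi\to\kappa_0,\qquad s\to\sigma^2/2 .$$

*Step 2: the decay rate.* Let $m=xh/a$. By (3.5) and $a=o(x)$,
$$am'=\frac{2\kappa_0}{\sigma^2}(1-m)+o(1+m)\quad\text{a.e.}$$
Since $\int^\infty dx/a=\infty$, we get $m\to1$. So $h\sim a/x$ and $(xf/a)'\sim-f$. Theorem 3.1 now gives $\psi\sim xf/a$.

*Step 3: a scalar equation.* Put $v=u+\log(\Gamma a)$, and define $B=B(x)$ by $Q(x/B)=v$. For $i\in I$,
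$$Q(y_i)-Q(x/B)=\log\frac{\beta_i}{\Gamma a\pi_i}\to q_i:=-\log(\Gamma\theta_i\mu_ib_i^0).$$
Therefore $B\to B_0$ and $b_i(B)-b_i=b_i^0(q_i+o(1))/a$. Since $D(b,h)=\pi$,
$$aD(b(B),h)\to\sum_{i\in I}\kappa_ib_i^0(1+q_i)=0,$$
where the last equality follows from the definition of $\Gamma$. Also $v'=h+O(1/x)$, and $D$ is Lipschitz in $h$. Hence
$$\psi\sim\Gamma xe^{-v},\qquad v=Q(x/B),\qquad D(b(B),v')=o(1/a).\tag{3.18}$$

*Step 4: expansion.* We have $D(b(B),v')=\kappa_0(B/B_0-1)-(\sigma^2/2+o(1))a/x$. Whenever $B\to B_0$,
$$Q(x/B)=Q(x/B_0)-(1+o(1))\,a\,(B/B_0-1).\tag{3.19}$$
Substituting these into (3.18) proves (3.16).

Now let $Q(y)=y^\nu$ with $\nu\ge1/2$. By (A), all lines have moments of order $N+2$. So $S(b(B),h)$ equals the right side of (3.14) up to $O(h^{N+1})$. Since $(N+1)(1-\nu)>\nu$, (3.18) gives $B=\mathcal B(v')+o(x^{-\nu})$. That is,
$$v=x^\nu\Phi(v')+o(1).$$
By (3.15) with $z=x^{\nu-1}$, the function $V=\sum_kc_kx^{\nu-k(1-\nu)}$ satisfies the same relation. Subtracting,
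$$v-V=x^\nu\big(\Phi'(0)+o(1)\big)(v-V)'+o(1).$$
Here $\Phi'(0)<0$ and $\int^\infty x^{-\nu}dx=\infty$. Hence $v-V\to0$, which proves (3.17). $\square$

Equality in (B) requires at least two lines, and it produces different decay rates.

**Corollary 3.2.** *Assume (A) and equality in (B). Put $\sigma_0^2=\sum_{i\notin H}\beta_iEU_i^2$.*

*(i) Suppose that $\bar F_i(y)\sim C_iy^{-a_i}$ and $\alpha_i(y)\to a_i\in(1,\infty)$ for $i\in H$. Let*
$$\alpha=\max_{i\in H}a_i,\qquad K=\Big(1-\frac1\alpha\Big)\sum_{i:\,a_i=\alpha}\kappa_i\Big(\frac{\theta_i\mu_i}{\alpha C_i}\Big)^{1/(\alpha-1)}.$$
*Then*
$$\psi(x)\sim\frac1{2(\alpha-1)}\Big(\frac{(2\alpha-1)\sigma_0^2}{2K}\Big)^{\alpha-1}x^{-2(\alpha-1)}.$$

*(ii) Suppose that $\bar F_i(y)=\exp\{-(y/\xi_i)^\nu\}$ for $i\in H$. Then*
$$-\log\psi(x)\sim\Big(\frac{1+\nu}{\nu\sigma_0^2}\sum_{i\in H}\frac{\kappa_i}{\xi_i}\Big)^{\nu/(1+\nu)}x^{2\nu/(1+\nu)}.$$

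**Proof.** Equation (3.3) now reads
$$\sum_{i\in H}\max_b\big\{k_i(b,h)-\beta_i\bar F_i(x/b)/f\big\}=(\sigma_0^2/2+o(1))\,h .$$
Each expression in braces has the form (3.13). Each maximum is nonnegative and tends to zero, which forces $x/Y_i\to0$. So the $i$-th maximum is asymptotic to $(1-1/a_i)t_{a_i}\kappa_ix/Y_i$ in case (i), and to $\kappa_ix/Y_i$ in case (ii).

In case (i), $t_{a_i}/Y_i\sim(\theta_i\mu_ixf/(a_iC_i))^{1/(a_i-1)}$. Since $xf\to0$, the lines with the largest index dominate. Therefore
$$\big(f^{-1/(\alpha-1)}\big)'=\frac{hf^{-1/(\alpha-1)}}{\alpha-1}\sim\frac{2K}{(\alpha-1)\sigma_0^2}\,x^{\alpha/(\alpha-1)}.$$
Integrate and apply Theorem 3.1.

In case (ii), $Y_i\ge x$ gives $u\ge cx^\nu$, and so $Y_i\sim\xi_iu^{1/\nu}$. Thus $u^{1/\nu}u'\sim2x\sigma_0^{-2}\sum_{i\in H}\kappa_i/\xi_i$. Integrate, and note that $-\log\psi\sim u$ by Theorem 3.1 and (3.6). $\square$

### 3.4 Constant and dynamic contracts

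Let $\psi_R$ be the ruin probability under the constant contract $R$, and put $\psi_{\rm st}(x)=\inf_R\psi_R(x)$. The contract may depend on the initial capital, but it is never revised.

**Theorem 3.4.** *Assume (A), (B) and (C). Then $\psi_{\rm st}(x)\sim\psi(x)$ if and only if $Q'(y)=o(y^{-1/2})$ as $y\to\infty$. If $\nu>1/2$, then*
$$\log\frac{\psi_{\rm st}(x)}{\psi(x)}\sim\frac{1-\nu}\nu\cdot\frac{\sigma^2}{2\kappa_0}\cdot\frac{a(x)^2}x .$$

**Proof.** The hazard-rate condition means $a^2/x\to0$. Put $Q_0=Q(x/B_0)$. By Karamata's theorem $a/Q_0\to\nu$. By l'Hôpital's rule,
$$\int_x^\infty\bar F(y/B)\,dy\sim\frac{x\bar F(x/B)}{\alpha(x/B)},$$
locally uniformly in $B>0$.

If $d_R\le0$, ruin is certain. Otherwise the Pollaczek–Khinchine formula (Asmussen and Albrecher, 2010, Chapter IV) gives $\psi_R(x)=P(W>x)$. Here $W$ is the sum of a terminating i.i.d. sequence of ladder heights with defective density $\Pi_R/p_R$. We use three consequences.

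- **(a)** Some height exceeds $T$ with probability $\int_T^\infty\Pi_R\big/\big(d_R+\int_T^\infty\Pi_R\big)$. This is a geometric sum.
- **(b)** If $\int_0^T(e^{\lambda y}-1)\Pi_R(y)\,dy\le d_R$, then $P(W>z,\text{ no height exceeds }T)\le e^{-\lambda z}$. This is the exponential supermartingale bound.
- **(c)** Let $W_1,W_2$ be independent copies of $W$. Summing over the position of a large height gives
$$P(W>x,\text{ some height exceeds }T)\le d_R^{-1}\int_T^\infty\Pi_R(y)P(W_1+W_2>x-y)\,dy.$$

For upper bounds we use proportions $b\to b^0$ on $H$, XL retention $M\to\infty$ on the lines (X), and no reinsurance on the lines (L). Then $d_R=d(b)-o(1/M)$. Put $B=\max_{i\in H}\xi_ib_i$. Suppose that $T\to\infty$, $\lambda\le1/M$, and $\lambda T\le\vartheta Q(T/B)$ for a fixed $\vartheta<1$. Since $Q(y)/y$ eventually decreases, $e^{\lambda y}\bar F(y/B)\le C\bar F(y/B)^{1-\vartheta}$ on $[0,T]$. Dominated convergence then gives
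$$\int_0^T(e^{\lambda y}-1)\Pi_R(y)\,dy\sim\sigma^2\lambda/2.\tag{3.20}$$

*Step 1: sufficiency.* Let $a^2/x\to0$. Then $\nu\le1/2$ and $aQ_0/x\to0$. Take $M=a$ and the maximizer $b$ from the proof of Theorem 3.3. As $S(b,h)=O(a/x)=o(1/a)$, we have $d_R\sim\pi\sim\kappa_0/a$. Hence
$$d_R^{-1}\int_x^\infty\Pi_R\sim\frac{xP_b(x)}{a\pi}=\frac{xf}a\sim\psi(x).$$

By (3.20), for a small $c$ and all $T\ge\sqrt x/2$, fact (b) applies with
$$\lambda_T=\min\{c/a,\ 0.99\,Q(T/B)/T\}.$$
For $T=0.9x$ we eventually have $\lambda_Tx\ge1.04\,Q_0$. So ruin with no height above $0.9x$ has probability $o(\psi(x))$. By (c), it remains to prove that
$$\int_0^{x/10}\Pi_R(x-z)P(W>z/2)\,dz=o\big(xP_b(x)/a\big).\tag{3.21}$$

On this range $\Pi_R(x-z)\le CP_b(x)e^{Caz/x}$. So $z\le\sqrt x$ contributes $O(\sqrt x\,P_b(x))$. For $z\ge\sqrt x$, the inequality $Q(ty)\ge t^{0.6}Q(y)$, valid for $t\le1$ and $ty$ large, also gives
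$$\Pi_R(x-z)\le CP_b(x)e^{0.4\,Q(z/B)}.$$
Facts (a) and (b) with $T=z/2$ give
$$P(W>z/2)\le Cx^2e^{-0.6\,Q(z/B)}+e^{-cz/(2a)}.$$
Pair the first term with the second bound on $\Pi_R$, and the second term with the first bound. The range $z\ge\sqrt x$ then contributes $O(aP_b(x))$. Since $\sqrt x+a=o(x/a)$, (3.21) follows. As $\psi\le\psi_{\rm st}$, we conclude that $\psi_{\rm st}\sim\psi$.

*Step 2: an upper bound for $\nu\ge1/2$.* Fix $\varepsilon>0$. Take $b=b(B)$, where
$$\kappa_0(B/B_0-1)=(1+\varepsilon)\frac{\sigma^2Q_0}{2x},\qquad \lambda=\frac{Q(x/B)-4\log x}x,\qquad M=\frac1\lambda .$$
Then $d_R\sim(1+\varepsilon)\sigma^2\lambda/2$, and (3.20) holds with $T=x/2$. On $[x/2,x]$ we have $e^{\lambda y}\bar F(y/B)\le x^{-2}$, so this range adds only $o(\lambda)$ to the integral. Thus (b) applies with $T=x$. Together with (a), it gives $\psi_R(x)\le2x^4\bar F(x/B)$. By (3.19),
$$\log\psi_{\rm st}(x)\le-Q_0+(1+\varepsilon+o(1))\frac{\sigma^2a^2}{2\kappa_0\nu x}+O(\log x).\tag{3.22}$$

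*Step 3: lower bounds.* Let $x\to\infty$ along a sequence on which $a^2/x$ has a limit in $(0,\infty]$. Then $\nu\ge1/2$. Choose $R=R_x$ with $\psi_R(x)\sim\psi_{\rm st}(x)$, and let $b$ be its proportions on $H$. Put $B=\max_{i\in H}\xi_ib_i$ and $t=a(B/B_0-1)$.

Since $0<d_R\le d(b(B))$, we have $B>B_0$. Fact (a) gives $\psi_R(x)\ge cx\bar F(x/B)/(ad_R)$. In view of (3.22), $B\to B_0$. Hence $d_R\le\kappa_0t/a$ and
$$\psi_R(x)\ge c\,x\bar F(x/B_0)\,e^{(1+o(1))t}/t.\tag{3.23}$$

We also have $R_i(U_i)\le b_i(B)U_i$ and $d(b(B))-d_R\to0$. So $R_i(U_i)\to b_i^0U_i$ in $L^1$, and $\int_0^Ty\,\Pi_R(y)\,dy\to\sigma^2/2$ whenever $T\to\infty$.

Cap the retained claims at $T$ without changing the premium. This can only reduce the ruin probability. The adjustment coefficient $\lambda$ of the capped process solves
$$\int_0^T(e^{\lambda y}-1)\Pi_R(y)\,dy=d_R+\int_T^\infty\Pi_R=d_R+o(1/T).$$
Its deficit at ruin is at most $T$, so its ruin probability from $z$ is at least $e^{-\lambda(z+T)}$. Taking $T=\varepsilon z$ and then $\varepsilon\to0$, we obtain, for any $z=z(x)\to\infty$,
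$$\psi_R(z)\ge\exp\{-(2/\sigma^2+o(1))\,d_Rz-o(1)\}.\tag{3.24}$$

With $z=x$, (3.22) and (3.24) give $d_R\ge(1-o(1))\sigma^2Q_0/(2x)$. Therefore
$$t\ge(1-o(1))\frac{\sigma^2a^2}{2\kappa_0\nu x}.$$
If $a^2/x\to\infty$, then (3.23) and (3.16) show that
$$\log\frac{\psi_{\rm st}(x)}{\psi(x)}\ge\Big(\frac1\nu-1-o(1)\Big)\frac{\sigma^2a^2}{2\kappa_0x}\to\infty.$$
When $\nu>1/2$ we have $\log x=o(a^2/x)$, so (3.22) supplies the matching upper bound.

Finally, let $a^2/x$ have a finite positive limit, and suppose that $\psi_R(x)\sim\psi(x)$. By (3.16), $\psi(x)$ is of order $x\bar F(x/B_0)$. So $t$ is bounded by (3.23), and $d_R\le C/a$. Then (3.24) gives $\psi_R(3a)\ge c$.

The ladder heights have bounded mean, and the sequence terminates with probability $O(1/a)$ at each step. Hence the expected number of partial sums in $[0,a]$ is at least $ca$. From each of them, the next sum falls in $[x-3a,x-a]$ with probability at least $ca\bar F(x/B_0)$. These events are disjoint. So with probability at least $ca^2\bar F(x/B_0)\ge c\psi(x)$, the surplus lands in $[a,3a]$ before ruin.

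Cancel all reinsurance at that moment. The conditional ruin probability falls from at least $c$ to $o(1)$. Hence $\psi(x)\le\psi_R(x)-c\psi(x)$, a contradiction. $\square$

## 4 Examples

**Example 4.1.** Take one proportionally reinsured line, with $\xi_1=1$. Then $B_0=1-\eta/\theta$ and $\Gamma=e/((\theta-\eta)\mu)$.

For lognormal claims, and for Weibull claims of shape below $1/2$, (3.16) is the formula displayed in the Introduction. The best constant contract attains it asymptotically.

For $\bar F(y)=e^{-\sqrt y}$ we have $\mu=2$ and $EU^2=24$, so
$$\psi(x)\sim\frac{e^{1+3/(2\theta)}}{2(\theta-\eta)}\,x\,e^{-\sqrt{x/B_0}} .$$
Constant contracts no longer attain this. For Weibull shape $\nu\in(1/2,1)$, their ruin probability is larger than the optimum by a factor $\exp\{(c+o(1))x^{2\nu-1}\}$ even at the best choice, with $c>0$ given by Theorem 3.4.

**Example 4.2.** Take the claim distributions from the second example of Masoumifard and Zokaei (2020):
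$$\bar F_1(y)=e^{-y/2},\qquad \bar F_2(y)=\Big(\frac3{3+y}\Big)^3,\qquad F_3=0.7F_1+0.3F_2.$$
Use the intensities $(1,13,30)$ and the loadings $\eta_i=3$, $\theta_i=3.5$ of their first example. Then $\Delta=38.5$ and $(\kappa_1,\kappa_2,\kappa_3)=(7,\,68.25,\,194.25)$.

Of the eight ways to assign proportional and XL contracts, six put XL on line 2 or line 3. For these, (B) fails and $\psi$ decays at least exponentially. For the other two, $H=\{2,3\}$ and Corollary 3.1 gives
$$\lim_{x\to\infty}x^2\psi(x)=\frac12\min_{b:\,d(b)>0}\frac{351\,b_2^3+243\,b_3^3}{68.25\,b_2+194.25\,b_3-31.5}\approx0.0807,$$
whichever contract line 1 uses. By Theorem 3.2, $b_2^*$ and $b_3^*$ converge to approximately $0.102$ and $0.207$.

**Example 4.3.** Let line 1 have XL cover and a finite moment of some order above two. Let line 2 have proportional cover and Pareto claims of index $\alpha>1$. There are three regimes:

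| Parameters | Decay of $\psi(x)$ | Reason |
|---|---|---|
| $\kappa_1<\Delta$ | order $x^{-(\alpha-1)}$ | Corollary 3.1 |
| $\kappa_1=\Delta$ | order $x^{-2(\alpha-1)}$ | Corollary 3.2 |
| $\kappa_1>\Delta$ | at least exponential | Lundberg's inequality |

## 5 Discussion

Under (A) and (B), the large-capital behaviour of the control problem is governed by the scalar equation (3.3), whatever the number of lines. Its initial condition does not affect the asymptotics, so the optimal strategy at small surplus need not be computed. The equation also does not distinguish XL from limited XL cover. Allowing a limit therefore changes the minimal ruin probability only by a factor $1+o(1)$.

Under (C), Theorem 3.4 answers the question of practicality raised by Masoumifard and Zokaei for large capital. With lognormal claims, or Weibull claims of shape below $1/2$, a contract chosen once is asymptotically optimal. For shapes between $1/2$ and $1$, a constant contract needs a margin of about $\sigma^2Q_0/(2x)$ to guard against a slow decline caused by ordinary claims. A dynamic insurer can respond to such a decline, so it can spend more of its margin on cover against a single large claim.

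The results are asymptotic, and no rate of convergence is proved. We do not claim that the moment condition on the XL lines is sharp. Dependent lines and other premium principles are not covered.

## Appendix

**Proof of Lemma 2.1.** The argument follows the verification method of Schmidli (2001) and Hipp and Vogt (2003). For bounded Borel $v\ge0$, put
$$\mathcal Tv(x)=\inf_{p_R>0}\frac1{p_R}\Big[\Pi_R(x)+\int_0^xv(x-y)\Pi_R(y)\,dy\Big].$$
Approximating $b$ and $M$ from below and $L$ from above does not increase $\Pi_R$, and makes $p_R$ converge. So the infimum may be taken over a fixed countable set, and $\mathcal Tv$ is Borel.

Let $v_0$ solve the corresponding linear equation without reinsurance. This is a defective renewal equation, so $v_0$ is bounded and integrable. The iterates $\mathcal T^kv_0$ decrease. Their limit $v$ is a fixed point, since infima commute with decreasing limits.

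If $p_R\ge-\Delta/2$, then $\int\Pi_R\ge c$. Each $\Pi_R$ is nonincreasing and dominated by one bounded integrable function. Hence there are $y_0,c_1>0$ with $\Pi_R(y_0)\ge c_1$ for all such $R$. The bracket in $\mathcal Tv(x)$ is therefore at least
$$c_1\Big(\mathbf 1_{\{x\le y_0\}}+\int_{(x-y_0)^+}^xv\Big).$$
Induction over intervals of length $y_0/2$ shows that this bound, and $v$, are locally bounded away from zero.

Put $\varphi=v/(1+\int_0^\infty v)$. Let $w(x)=1-\int_x^\infty\varphi$ for $x\ge0$, and $w=0$ on $(-\infty,0)$. Define $N_R$ with $w(0)$ in place of $\delta(0)$. By the chain rule and the compensation formula, the drift of $w(X_t)$ before ruin is $p_R\varphi-N_R\le0$. So $w(X_t)$, stopped at ruin, is a bounded supermartingale and converges.

As $w$ is strictly increasing on $[0,\infty)$, $X_t$ has a limit in $[0,\infty]$ on the event of survival. Survival requires an infinite amount of time with $p_R\ge-\Delta/2$. Jumps larger than $y_0$ then occur infinitely often, so the limit is $\infty$. Hence $\delta\le w$.

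Conversely, during the $k$-th unit of time use a Borel feedback contract with $p_R>0$ and $N_R\le(1+\varepsilon2^{-k})p_R\varphi$. Its premium is locally bounded away from zero, so the surplus is well defined. Since $N_R\le\sum_i\beta_i$, the probability of survival up to any time $t$ is at least $w(x)-\varepsilon\sum_i\beta_i$. Thus $\delta=w$. $\square$

**Proof of Lemma 3.1.** Choose $\bar h$ with $D(b,\bar h)<0$ for all $b$. For $h>0$,
$$s(b,h)=\sum_i\beta_i\int_0^{\log(1+\theta_i)/h}ye^{hy}\bar F_i(y/b_i)\,dy .$$
Since $hy\le e^{hy}-1$, we have, for $0<h\le\bar h$,
$$hs\le CS;\qquad s\ge c\ \text{ and }\ S\ge ch\quad\text{if }\ \max_{1\le i\le n}b_i\ge\Delta\Big/\sum_i\kappa_i .\tag{A.1}$$
The last condition holds whenever $d(b)\ge0$.

*Existence.* For large $x$, $\Lambda$ is nondecreasing in $x$. It is locally Lipschitz in $(x,u)$, uniformly in $h$, because $\alpha_i\bar F_i$ is bounded. By (A.1), it decreases in $h$ at rate at least $c$ as long as it is nonnegative.

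Let $\mathcal H(x,u)$ be its root in $h$ when $\Lambda(x,u,0)>0$, and let $\mathcal H=0$ otherwise. Then $\mathcal H$ is bounded, locally Lipschitz and nondecreasing in $x$. Solve $u'=\mathcal H(x,u)$ from an initial value so negative that $\mathcal H>0$ there. If $u'(x_1)=0$ at a later point, the constant $u(x_1)$ solves the same equation to the left of $x_1$. This contradicts uniqueness. So $u'>0$, and $u$ solves (3.3).

Every solution satisfies $h=\mathcal H(x,u)$, so $h$ is locally Lipschitz. If $b$ is a maximizer at $x$, the function $z\mapsto D(b,h(z))-e^{u(z)}P_b(z)$ is nonpositive and vanishes at $x$. Differentiating it gives (3.5).

*Lower bound on $h$.* Put $m=xh$. By (3.5) and (2.3),
$$m'\ge m/x+(1+2\varepsilon_0-m)\pi/s .$$
So $m$ reaches $1+2\varepsilon_0$ and never falls below it again. In particular $u\to\infty$.

*Growth of $u$.* By (B) and (A.1), $0\le D(b,h)\le\sum_{i\in H}\kappa_ib_i-ch$. So some $i\in H$ has $b_i\ge ch$. If (B) is strict, some $i\in H$ has $b_i\ge c$. Since $\pi_i\le D(b,h)\le C$,
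$$u\le Q_i(x/b_i)+C\le C(x/b_i)^\tau .$$
This gives $u\le Cx^\tau$ in the strict case. In general it gives $u^{1/\tau}u'\le Cx$, and so $u\le Cx^{2\tau/(1+\tau)}$.

By (3.4) and (3.5), $h'\le C/x$. If $h(x)\ge\varepsilon$ at arbitrarily large $x$, then $h\ge\varepsilon/2$ on $[(1-c)x,x]$ at those points. This contradicts $u=o(x)$. Hence $h\to0$.

*An inequality for maximizers.* Let $|\tilde u-u|\le1$ and $h/2\le\tilde h\le2h$. Let $b$ maximize at $(x,\tilde u,\tilde h)$, with value $\lambda$, and compute $\pi$ and $A$ at that point. We claim that, for large $x$,
$$A\le\tau u\pi+x^{-3},\qquad u\pi+|\lambda|\ge c\big(S(b,\tilde h)+\tilde h\big).\tag{A.2}$$
For a generic portfolio we claim also that $u\pi+|\lambda|\ge c$.

Suppose that $\alpha_i(x/b_i)>\tau u$. Then line $i$ is of kind (W), and $q=Q_i(x/b_i)\ge(\tau/\tau_0)u$. So its term in $A$ is at most $Cqe^{-cq}$. This is $o(x^{-3})$, because $q\ge Q_i(x)$ and $Q_i(x)/\log x\to\infty$. The first inequality follows.

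Let $b^\circ$ be $b$ with every component below $1$ replaced by $0$. There are finitely many such vectors. If $d(b^\circ)>0$, then $\pi+\lambda=D(b,\tilde h)\ge D(b^\circ,\tilde h)\ge c$, and both remaining claims follow.

If $d(b^\circ)\le0$, then (3.4) gives $\kappa_ib_i\le2\alpha_i(x/b_i)\pi_i$ whenever $b_i<1$. Hence
$$\lambda\le D(b,\tilde h)\le2A+d(b^\circ)-S(b,\tilde h).$$
Either all $n$ components of $b^\circ$ vanish, so that $d(b^\circ)=-\Delta$, or $S(b,\tilde h)\ge c\tilde h$ by (A.1). Since $\tilde h\ge1/(2x)$, this proves the second inequality in (A.2). In the generic case $d(b^\circ)\le-c$, which gives the additional claim.

*Upper bound on $h$.* On the solution $\lambda=0$. By (A.1) and (A.2), $u\pi\ge chs$ and $A\le\tau_1u\pi$, for any fixed $\tau_1\in(\tau,1)$ and large $x$. Put $\zeta=xh/u$. Where $\zeta\ge\tau_1$, (3.5) gives
$$\frac{x\zeta'}\zeta=1-\zeta+\frac{xh'}h\le1-\zeta+\frac{u\pi}{hs}(\tau_1-\zeta)\le1-\zeta-c(\zeta-\tau_1).$$
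Choose $\rho$ strictly between $(1+c\tau_1)/(1+c)$ and $1$. For $\zeta\ge\rho$ the right side is below a negative constant. So eventually $\zeta\le\rho$. $\square$

**Proof of Lemma 3.2.** Put $\varepsilon_1=1-e^{-\varepsilon}$ and $h^\pm=(1\pm\gamma/u)h$. By (A.1), replacing $h$ by $h^\pm$ changes $S$ by a factor $1+O(\gamma/u)$.

For the first inequality, use a maximizer at $(x,u,h)$. By (A.2),
$$\Lambda(x,u-\varepsilon,h^+)\ge\varepsilon_1\pi-C\gamma S/u\ge(c\varepsilon_1-C\gamma)(S+h)/u .$$
For small $\gamma$ this is at least $\gamma h/u\ge\gamma/(xu)$.

For the second, let $b$ maximize at $(x,u+\varepsilon,h^-)$, with value $\lambda$. Compute $\pi$ and $S$ at that point. Equation (3.3) gives $D(b,h)\le e^{-\varepsilon}\pi$, so
$$\lambda\le C\gamma S/u-\varepsilon_1\pi .$$
By (A.2),
$$\lambda-\varepsilon_1|\lambda|/u\le-(c\varepsilon_1-C\gamma)(S+h^-)/u .$$
For small $\gamma$ and large $x$, this forces $\lambda\le-\gamma h/u\le-\gamma/(xu)$.

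At $(x,u+\varepsilon,h)$ the same argument gives $\lambda\le-\varepsilon_1\pi$. In the generic case $u\pi+|\lambda|\ge c$, and so $\lambda\le-c/u$. $\square$

**Proof of Lemma 3.3.** Write $T=\bar F_i(x/b)$. By (3.7), $u(\ell)\ge u(x)^{c}$ and $xf(x)\le e^{-cu}$. Also $f^{1-2c}$ is integrable at infinity for small $c$. Hence, for small $c$ and every $C$,
$$u^Cxf(x)\to0,\qquad u^C\int_\ell^\infty f^{1-c}\to0.\tag{A.3}$$

*Kind (P).* The bounds on $\alpha_i$ give $\bar F_i(y/b)\le(x/y)^CT$ for $\ell\le y\le x$, and $\int_x^\infty\bar F_i(y/b)\,dy\le CxT$. So the first quantity is $o(T)$. Since $x/\ell\le u^2$, the other two are $o(T)$ by (A.3).

*Kind (W).* Put $G(y)=Q_i(y/b)$. We have $Q_i(y)/\log y\to\infty$ and $\ell\ge x^c$. So for every fixed $c>0$ and large $x$,
$$e^{-cG(y)}\le b\,x^{-5}y^{-2}\qquad(y\ge\ell).\tag{A.4}$$
This settles the second quantity.

Put $\vartheta=2^{\rho-1}<1$. For $y=tx\in[\ell,x/2]$, (3.7) and $G(x)\ge u-\log K$ give
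$$u-u(x-y)\le tu\le\vartheta t^\rho u\le\vartheta G(y)+\log K .$$
By (A.4), the range $y\le x/2$ contributes $o(bx^{-2}f(x))$ to the third quantity.

It remains to treat the first quantity, and the range $z=x-y=tx\in[\ell,x/2]$ of the third. Fix $\chi\in(1,1/\vartheta)$.

Suppose that $G(x)\ge\chi u$. Then $G(x-\ell)\ge u+cG(x)$, and
$$u(z)+G(x-z)\ge tu+(1-t)G(x)\ge u+cG(x).$$
By (A.4), both remaining terms are $o(bx^{-2}f(x))$.

Suppose that $G(x)<\chi u$. Then $G(x)-G(x-\ell)\le\chi u\ell/x\to0$, so the first quantity is $o(T)$. Moreover $G(x)-G(x-z)\le\chi tu\le\chi t^{1-\rho}u(z)$, and hence
$$f(z)e^{-G(x-z)}\le Tf(z)^{1-\chi t^{1-\rho}}.$$
For a small fixed $t_0$, the range $t\le t_0$ contributes $o(T)$ by (A.3). The range $t_0\le t\le1/2$ contributes at most $Tuxe^{-cu}$. This is $o(T)$, because in the present case $u>Q_i(x)/\chi$ and $Q_i(x)/\log x\to\infty$. $\square$

## References

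Asmussen, S. and Albrecher, H. (2010), *Ruin Probabilities*, 2nd edn, World Scientific.

Asmussen, S., Klüppelberg, C. and Sigman, K. (1999), 'Sampling at subexponential times, with queueing applications', *Stochastic Processes and their Applications* 79, 265–286.

Azcue, P. and Muler, N. (2014), *Stochastic Optimization in Insurance: A Dynamic Programming Approach*, Springer.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987), *Regular Variation*, Cambridge University Press.

Denisov, D., Gotthardt, N., Korshunov, D. and Wachtel, V. (2023), 'Probabilistic approach to risk processes with level-dependent premium rate', arXiv:2311.02484.

Denisov, D. and Kugler, J. (2014), 'Heavy traffic and heavy tails for the maximum of a random walk', arXiv:1403.7325.

Embrechts, P. and Veraverbeke, N. (1982), 'Estimates for the probability of ruin with special emphasis on the possibility of large claims', *Insurance: Mathematics and Economics* 1, 55–72.

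Hipp, C. and Taksar, M. (2010), 'Optimal non-proportional reinsurance control', *Insurance: Mathematics and Economics* 47, 246–254.

Hipp, C. and Vogt, M. (2003), 'Optimal dynamic XL reinsurance', *ASTIN Bulletin* 33, 193–207.

Masoumifard, K. and Zokaei, M. (2020), 'The optimal dynamic reinsurance strategies in multidimensional portfolio', arXiv:2001.01646.

Olvera-Cravioto, M. and Glynn, P. W. (2011), 'Uniform approximations for the M/G/1 queue with subexponential processing times', *Queueing Systems* 68; arXiv:1009.5327.

Schmidli, H. (2001), 'Optimal proportional reinsurance policies in a dynamic setting', *Scandinavian Actuarial Journal* 2001, 55–68.

Schmidli, H. (2004), 'Asymptotics of ruin probabilities for risk processes under optimal reinsurance and investment policies: the large claim case', *Queueing Systems* 46, 149–157.

Schmidli, H. (2008), *Stochastic Control in Insurance*, Springer.
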